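# A Short Fixed-Point Proof of the Existence Condition for Optimal Remote Estimation with Hybrid ARQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that uses hybrid automatic repeat request (HARQ) must choose, after each packet loss, between a fresh estimate and a more reliable retransmission. Huang, Liu, Shirvanimoghaddam, Li and Vucetic studied this choice for a linear process, a steady-state local Kalman filter and an observed finite-state Markov channel. They showed that a spectral radius condition guarantees a stationary and deterministic optimal policy with finite long-term mean squared error (MSE). We give a short proof of their theorem under the same condition. Two one-slot inequalities show that the Bellman operator, normalized separately in each channel state, maps a compact convex set into itself. A fixed point and a telescoping sum then give the optimal policy. The proof needs no first passage costs, no recurrence analysis, no discounting and no existence theorem for Markov decision processes. It also applies to periodic and reducible channels.

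**Index Terms:** Age of information, hybrid ARQ, Markov decision process, remote estimation, stability.

## I. Introduction

In wireless networked control, the error of a remote estimator of an unstable process can grow exponentially with the age of its latest update. HARQ makes a retransmitted packet easier to decode, but that packet is also older. Before computing a transmission policy, a designer therefore needs to know that the long-term MSE can be kept finite and that a stationary rule attains its minimum.

Huang *et al.* [1, Theorems 1 and 3] gave a sufficient condition for both properties, for static and Markov channels. Their proof invokes a general existence theorem for countable Markov decision processes (MDPs) [2, Corollary 7.5.10], which goes back to [3] and was applied to sensor scheduling in [4]. To check its hypotheses, they pass to a dominating error model, reduce the passage to one state to the passage to a set of states, and bound the solution of an infinite system of first passage equations.

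Among later works, [5] relies on the static theorem of [1] to study other HARQ schemes. Liu *et al.* [6] characterize stability over a Markov channel through estimation cycles, in a model without retransmission decisions. We know of no later proof of the Markov-channel theorem of [1].

Can the theorem be proved by looking at a single time slot? We show that it can, because of two features of the model. The sensor cannot influence the channel, and for a given channel state no situation is better than having age one. The contributions are as follows.

- We give a direct proof of the existence theorem of [1] that covers both channel types at once. Apart from textbook facts about finite matrices, it uses only the Schauder–Tychonoff fixed-point theorem.
- We allow any finite channel transition matrix, whereas the proof in [1] uses positivity of all its entries.

The general techniques have precedents. Federgruen and Schweitzer [7] applied Brouwer's theorem to relative value iteration in finite models. Bray [8] normalized value functions at each exogenous state in order to accelerate computation. Lyapunov functions for average-cost problems go back to Hordijk [9], and Sennott [10] exploited a state of least value. Our Lyapunov function is tested on the retransmit-until-success rule of [1]. What we add is the explicit function and the comparison of HARQ states that make these ideas fit together. The switching-structure results of [1] are not considered here.

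Section II recalls the model, Section III formulates the control problem, Section IV states the theorems, and Section V concludes. Appendix A contains the proof. Appendix B adds the boundary case in which a new transmission can fail with probability one.

*Notations:* $\rho(\cdot)$, $\|\cdot\|$ and $\mathrm{Tr}(\cdot)$ are the spectral radius, spectral norm and trace. We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The $i$th unit vector is $\mathbf 1_i$.

## II. System Model

The model is that of [1].

### A. Dynamic Process and Smart Sensor

The process and its measurements obey

$$
\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf w_k,\qquad \mathbf y_k=\mathbf C\mathbf x_k+\mathbf v_k, \tag{1}
$$

where $\rho(\mathbf A)>1$ and the noises are independent, white, zero-mean and Gaussian. The covariance of $\mathbf w_k$ is $\mathbf Q_w$. The sensor runs a Kalman filter in steady state, with posterior error covariance $\bar{\mathbf P}_0$.

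### B. Wireless Channel and HARQ-Based Communication

The channel state $\Xi_k\in\{1,\dots,B\}$ is a Markov chain observed by the sensor. It moves from $i$ to $j$ with probability $p_{i,j}$, and we set $[\mathbf\Pi]_{j,i}\triangleq p_{i,j}$. The channel is static if $B=1$.

One packet is sent per slot, and the outcome is fed back without error or delay. The vector $\mathbf\Omega\in\mathbb N_0^B\setminus\{\mathbf 0\}$ counts the past attempts of the most recent message in each channel state. In channel state $i$, a new transmission fails with probability $\Lambda_i'$ and a retransmission fails with probability $\tilde g(\mathbf\Omega,i)$. Retransmissions are more reliable:

$$
\Lambda_i\triangleq\max_{\mathbf\Omega\ne\mathbf 0}\tilde g(\mathbf\Omega,i)<\Lambda_i'\le1 . \tag{2}
$$

Let $\mathbf\Lambda\triangleq\mathrm{diag}\{\Lambda_1,\dots,\Lambda_B\}$.

### C. State Estimation at the Receiver

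If the latest delivered estimate has age $q\in\mathbb N$, the receiver's MSE is

$$
c(q)\triangleq\mathrm{Tr}\big(f^q(\bar{\mathbf P}_0)\big),\qquad f(\mathbf X)\triangleq\mathbf A\mathbf X\mathbf A^T+\mathbf Q_w . \tag{3}
$$

The function $c$ is nondecreasing, as is well known. Indeed, $f(\bar{\mathbf P}_0)$ is the filter's prior covariance, so it dominates $\bar{\mathbf P}_0$ in the positive semidefinite order, and $f$ preserves that order.

## III. Optimal Transmission Control: Problem Formulation

### A. MDP Formulation

1) A state is a triple $s=(\mathbf\Omega,q,i)$ in $\mathbb S\triangleq(\mathbb N_0^B\setminus\{\mathbf 0\})\times\mathbb N\times\{1,\dots,B\}$. Its number of attempts is $r\triangleq\|\mathbf\Omega\|_1\ge1$. In operation, $r=q$ after a success and $r<q$ after a failure. States with $r>q$ never arise from these, but we need not exclude them.

2) Action $a=0$ is a new transmission, and $a=1$ is a retransmission.

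3) For $V:\mathbb S\to\mathbb R$, let $E_aV(s)$ be the expected value of $V$ at the next state under action $a$. With $\tilde g=\tilde g(\mathbf\Omega,i)$, the transition law is

$$
\begin{aligned}
E_0V(s)&=\sum_jp_{i,j}\big[(1-\Lambda_i')V(\mathbf 1_i,1,j)+\Lambda_i'V(\mathbf 1_i,q+1,j)\big],\\
E_1V(s)&=\sum_jp_{i,j}\big[(1-\tilde g)V(\mathbf\Omega+\mathbf 1_i,r+1,j)+\tilde g\,V(\mathbf\Omega+\mathbf 1_i,q+1,j)\big].
\end{aligned} \tag{4}
$$

4) The cost of a slot is $c(q)$, so the Bellman operator is

$$
TV(s)\triangleq c(q)+\min_{a\in\{0,1\}}E_aV(s).
$$

### B. Performance Metric

A policy $\pi$ may be randomized and may depend on all past states and actions. From the initial state $s_1=s$, the aim is to minimize

$$
J(\pi,s)\triangleq\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\,[c(q_k)] . \tag{5}
$$

The protocol requires a new transmission after a success. We allow both actions in every state and find an optimal policy that obeys this rule. It is therefore optimal whether or not the rule is imposed.

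## IV. Optimal Policy: Condition of Existence

### A. Static Channel

For $B=1$, write $\Lambda_0$ for the largest error probability of a retransmission.

**Theorem 1** ([1, Theorem 1]). *In the model of Sections II and III with a static channel, suppose that*

$$
\Lambda_0\,\rho^2(\mathbf A)<1. \tag{6}
$$

*Then some stationary and deterministic policy minimizes (5) from every initial state, and its long-term MSE is finite.*

*Proof.* This is the case $B=1$ of Theorem 2. ∎

### B. Markov Channel

**Theorem 2** ([1, Theorem 3]). *In the model of Sections II and III with any channel transition matrix $\mathbf\Pi$, suppose that*

$$
\rho(\mathbf\Pi\mathbf\Lambda)\,\rho^2(\mathbf A)<1. \tag{7}
$$

*Then there is a stationary and deterministic policy $\pi^*$, which makes a new transmission after every success, such that*

$$
J(\pi^*,s)=\inf_\pi J(\pi,s)<\infty\qquad\text{for all }s\in\mathbb S .
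$$

*Proof.* See Appendix A when all $\Lambda_i'<1$, and Appendix B for the boundary case $\max_i\Lambda_i'=1$. ∎

**Remark 1.** The finite-blocklength formulas of [1] express $\Lambda_i'$ as a Gaussian tail probability, which is less than one. Appendix A alone is thus a complete proof for those error models.

**Remark 2.** The proof finds functions $V$ and $\zeta$ and a constant $M$ such that, for all $s=(\mathbf\Omega,q,i)$,

$$
V(s)+\zeta(i)=TV(s),\qquad 0\le V(s)\le M\,(1+c(q)). \tag{8}
$$

The usual optimality equation has a constant in place of $\zeta(i)$. A function of the channel state serves equally well, since its time average is the same under every policy. We therefore never compare values in different channel states, and no recurrence property of the channel is needed.

## V. Conclusions

Under condition (7), the existence of an optimal HARQ transmission policy with finite MSE follows from a drift inequality, a comparison of states and a fixed point. Normalizing in each channel state replaces both the first passage analysis and the general MDP theory of the original proof.

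## Appendix A: Proof of Theorem 2

Assume that $\lambda\triangleq\max_i\Lambda_i'<1$. Step 1 constructs a Lyapunov function, Step 2 solves (8), and Step 3 deduces optimality.

**Step 1. A Lyapunov function.** By (7), we can fix $\alpha>\rho^2(\mathbf A)>1$ with $\alpha\rho(\mathbf\Pi\mathbf\Lambda)<1$. Define

$$
[z_1,\dots,z_B]\triangleq[1,\dots,1]\sum_{k\ge0}(\alpha\mathbf\Pi\mathbf\Lambda)^k,\qquad
\phi(q)\triangleq\sum_{k\ge0}\alpha^{-k}c(q+k).
$$

From (3), $c(q+k)\le\|\mathbf A^k\|^2c(q)+\mathrm{Tr}(\mathbf Q_w)\sum_{l<k}\|\mathbf A^l\|^2$. Hence

$$
\phi(q)\le\Big(c(q)+\frac{\mathrm{Tr}(\mathbf Q_w)}{\alpha-1}\Big)\sum_{k\ge0}\alpha^{-k}\|\mathbf A^k\|^2, \tag{9}
$$

and the last series converges because $\|\mathbf A^k\|^{1/k}\to\rho(\mathbf A)$. By their definitions, $\phi$ is nondecreasing, $z_i\ge1$, and

$$
c(q)\le\phi(q),\qquad \phi(q+1)\le\alpha\phi(q),\qquad z_i=1+\alpha\Lambda_i\sum_jp_{i,j}z_j . \tag{10}
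$$

Put $\bar z\triangleq\max_iz_i$, $\kappa\triangleq1+\alpha\bar z$ and $b\triangleq\kappa\phi(2)\bar z/(1-\lambda)$, and let

$$
W(s)\triangleq\begin{cases}
0,&q=1,\\
\kappa\phi(q)+b,&1<q\le r,\\
\big(\phi(q)+\kappa\phi(r+1)\big)z_i+b,&r<q.
\end{cases} \tag{11}
$$

In the last case $\phi(r+1)\le\phi(q)$. So (9) gives $W(s)\le M(1+c(q))$ for some constant $M$.

**Lemma 1.** *$TW(s)\le W(s)$ whenever $q>1$.*

*Proof.* If $r<q$, retransmit, and write $x=\phi(q)+\kappa\phi(r+1)$. Given the next channel state $j$, the next value of $W$ is $\kappa\phi(r+1)+b$ after a success and at most $\alpha xz_j+b$ after a failure. By (10),

$$
c(q)+E_1W(s)\le x+\alpha x\Lambda_i\sum_jp_{i,j}z_j+b=xz_i+b=W(s). \tag{12}
$$

If $1<q\le r$, make a new transmission. Since $W$ vanishes after a success,

$$
c(q)+E_0W(s)\le\phi(q)+\big(\alpha\phi(q)+\kappa\phi(2)\big)\bar z+\lambda b=\kappa\phi(q)+b=W(s). \tag{13}
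$$

This proves the lemma. ∎

**Step 2. A fixed point.** For states $s=(\mathbf\Omega,q,i)$ and $s'=(\mathbf\Omega',q',i)$ with the same channel state, write

$$
s\preceq s'\quad\text{if}\quad q\le q'\ \text{ and }\ \big(\mathbf\Omega=\mathbf\Omega'\ \text{ or }\ q\le r'\big),
$$

where $r'=\|\mathbf\Omega'\|_1$. The condition $q\le r'$ says that the receiver in $s$ already holds an estimate at least as fresh as the one that $s'$ could retransmit. Call $V$ *monotone* if $s\preceq s'$ implies $V(s)\le V(s')$.

**Lemma 2.** *If $V$ is monotone, then so is $TV$, and $E_0V(s)\le E_1V(s)$ whenever $q\le r$.*

*Proof.* Let $s\preceq s'$. Since $V$ is nondecreasing in the age, a termwise comparison in (4) gives $E_0V(s)\le E_0V(s')$. If $\mathbf\Omega=\mathbf\Omega'$, it also gives $E_1V(s)\le E_1V(s')$.

If $q\le r'$, fix the next channel state. Both successors of $s$ under action 0 have age at most $q+1$. Both successors of $s'$ under action 1 have age and number of attempts at least $q+1$. Each of the former thus precedes each of the latter, so $E_0V(s)\le E_1V(s')$. Taking $s'=s$ proves the second claim.

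In either case $\min_aE_aV(s)\le\min_aE_aV(s')$. Adding $c(q)\le c(q')$ proves the first claim. ∎

We use the Schauder–Tychonoff theorem [11]: *a continuous map of a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.* The set

$$
\mathcal K\triangleq\{V:\ V\text{ is monotone and }0\le V\le W\}
$$

contains $0$, is convex, and is compact in the product topology of $\mathbb R^{\mathbb S}$. Define

$$
\zeta_V(i)\triangleq TV(\mathbf 1_i,1,i),\qquad RV(s)\triangleq TV(s)-\zeta_V(i).
$$

The map $R$ is continuous, because each $RV(s)$ is a continuous function of finitely many values of $V$. For $V\in\mathcal K$:

- $RV$ is monotone by Lemma 2, since $\preceq$ only compares states with the same channel state.
- A state of age one precedes every state with the same channel state. Hence $RV\ge0$, and $RV=0=W$ at age one.
- At ages $q>1$, we have $RV\le TV\le TW\le W$, by $\zeta_V\ge0$ and Lemma 1.

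Thus $R$ maps $\mathcal K$ into itself and has a fixed point $V$. With $\zeta=\zeta_V$, this is a monotone solution of (8).

**Step 3. Optimality.** Let $\pi^*(s)$ minimize $E_aV(s)$, with ties resolved in favor of $a=0$. By Lemma 2, $\pi^*$ makes a new transmission after every success.

Fix $s_1=s$ and any policy $\pi$. Only finitely many states are reachable in $K$ slots, so all expectations below are finite. Summing (8) along the trajectory gives

$$
\frac1K\sum_{k=1}^K\mathbb E[c(q_k)]\ \ge\ \frac1K\sum_{k=1}^K\mathbb E[\zeta(\Xi_k)]+\frac{V(s)-\mathbb E[V(s_{K+1})]}K, \tag{14}
$$

with equality for $\pi^*$. The first term on the right does not depend on the policy. It has a finite limit $\zeta^\star$, because the Cesàro averages of the powers of a finite stochastic matrix converge [12, Appendix A]. Since $V\ge0$, equality in (14) yields $J(\pi^*,s)\le\zeta^\star$.

Now let $\pi$ be any policy with $J\triangleq J(\pi,s)<\infty$. Then $\mathbb E[c(q_{K+1})]\le J+1$ for infinitely many $K$. For these $K$, (8) gives $\mathbb E[V(s_{K+1})]\le M(J+2)$. Letting $K\to\infty$ along them in (14) yields $J\ge\zeta^\star$. Hence $\pi^*$ is optimal and its cost is finite. ∎

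## Appendix B: The Boundary Case $\max_i\Lambda_i'=1$

Lemma 2 and Step 3 do not use $\Lambda_i'<1$, so it suffices to find a monotone solution of (8).

Now take $\lambda\triangleq\max_i\Lambda_i$, which is less than one by (2), and define $b$ and $W$ with this $\lambda$. Obtain $\widetilde W\le W$ from (11) by setting it to zero for $q\le2$, and by replacing $b$ with $\lambda b$ when $r=1$ and $q>2$. Then $T\widetilde W\le\widetilde W$ for $q>2$:

- For $2\le r<q$, (12) still applies.
- For $r=1$, a successful retransmission leads to age two, so (12) holds with $\lambda b$ in place of $b$.
- For $q\le r$, a failed new transmission leads to a state with one attempt, so (13) still applies.

For $n\in\mathbb N$, let $R_nV$ equal $\min\{RV,n\}$ at ages $q\le2$ and $RV$ elsewhere. This cap preserves monotonicity, since $s\preceq s'$ implies $q\le q'$. As in Step 2, $R_n$ has a monotone fixed point $V_n$ that vanishes at age one and satisfies $0\le V_n\le\widetilde W+n$. If, for some $n$, $V_n<n$ at all states of age two, then the cap is inactive and $V_n$ solves (8).

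Suppose that this never happens. By monotonicity, for each $n$ we have $V_n=n$ at one of the $B$ states $(2\cdot\mathbf 1_i,2,i)$. Pass to a subsequence along which this state, $s^\circ$, is fixed and $V_n/n$ converges pointwise to a function $H$. Then $H$ is monotone, $0\le H\le1$, $H(s^\circ)=1$, and $H=0$ at age one. Dividing $V_n=R_nV_n$ by $n$ and taking the limit gives

$$
H(s)=\min_aE_aH(s)-G(i),\qquad G(i)\triangleq\min_aE_aH(\mathbf 1_i,1,i)\ge0 . \tag{15}
$$

The cap disappears because the right-hand side is at most one.

If $H(s)=1$, then (15) forces $G(i)=0$ and $E_0H(s)=E_1H(s)=1$. Thus $H=1$ at every state reachable from $s^\circ$ under any actions. Choose a channel path $i_1,i_2,i_3,i_4$ of positive probability that starts at the channel state of $s^\circ$. Along it, $G(i_t)=0$. Also $\Lambda'_{i_t}=1$, since no state of age one is reachable.

Let $\sigma_1=(\mathbf 1_{i_1},1,i_1)$ and $\sigma_t=(\mathbf 1_{i_{t-1}},t,i_t)$ for $t=2,3,4$. We know that $H(\sigma_1)=0$. If $H(\sigma_t)=0$ with $t\le3$, then $\min_aE_aH(\sigma_t)=0$ by (15). Action 0 attains this minimum. For $t=1$, this follows from Lemma 2. For $t=2,3$, action 1 leads with positive probability to $(\mathbf 1_{i_{t-1}}+\mathbf 1_{i_t},2,i_{t+1})$, which is reachable from $s^\circ$ and so has $H=1$. It follows that $H(\sigma_{t+1})=0$, and finally that $H(\mathbf 1_{i_3},4,i_4)=0$.

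However, the actions $0,1,0$ lead from $s^\circ$ to $(\mathbf 1_{i_3},3,i_4)$ with positive probability, so $H(\mathbf 1_{i_3},3,i_4)=1$. This contradicts the monotonicity of $H$. ∎
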